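# From Hidden Variables to Markovian States: A Complete Criterion for Frame Stacking

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) agents often stack recent observations in the hope of obtaining a Markovian state. Xu, Maasch and Gan (2026) derive a minimal such state from a time series causal graph in which every variable is observed. Stacking, however, is mostly used because some variables are not observed. We ask: *given a causal graph with hidden variables, which parts of the observed history form a Markovian state?* We answer this for graphs that mix stochastic real variables with deterministic ones whose mechanisms are generic. Conditioning on a set of variables turns out to be equivalent to conditioning on a minimum cut between that set and the sources of noise. This gives a sound, complete and polynomial-time criterion for conditional independence, and an algorithm for a minimal Markovian state. For stationary graphs with $m$ series and lags at most $L$, we obtain a dichotomy. Either $(2m+1)L$ stacked frames are generically Markovian, or the graph guarantees no finite stack, nor any smooth encoder of fixed dimension, that is sufficient for future frames. A cycle test decides which case holds, and the window bound is sharp up to an additive $3L$.

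## 1 Introduction

Guarantees in RL usually start from a Markovian state, while applications start from a stream of measurements. Frame stacking (Mnih et al., 2015) is the standard bridge between the two. Xu et al. (2026) put this bridge on a causal footing by reading the required past variables off a time series graph. They assume causal sufficiency, and they ask what can be done when dependent noise breaks the causal Markov condition. Dependent noise and unmeasured physical quantities are both described by hidden nodes.

With hidden nodes, two classical theories point in opposite directions. A hidden Markov model typically has infinite memory, so no stack is Markovian. For a noise-free system, delay embedding theorems say that a short stack generically determines the state (Takens, 1981). Many controlled systems lie in between: they are sparsely coupled, and unobserved noise enters some variables but not others.

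Ordinary d-separation does not settle these cases. Suppose that a hidden real variable has several deterministic children. One child can leave several candidates for its value. Two generic children determine it almost surely, and so they block every path on which it is a non-collider. We characterize all independences that arise in this way, including when one mechanism is reused at every time step.

**Contributions.**

1. *A complete criterion for generic conditional independence.* We determine which variables and which independences a set of observations generically yields, in any directed acyclic graph (DAG) of the kind above (Theorem 4.3).
2. *Minimal Markovian states with hidden variables.* We give a necessary and sufficient test of validity and a polynomial-time construction of a minimal valid state (Theorem 4.4).
3. *A dichotomy for frame stacking.* We identify the stationary graphs on which stacking generically works, with a nearly optimal window. On all other graphs, smooth encoders of fixed dimension have no such guarantee either (Theorem 4.6).

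## 2 Related Works

**States from Histories.** Efroni et al. (2022) study learning under the assumption that a short window decodes the hidden state. Golowich et al. (2023) show that windows are approximately sufficient under a quantitative observability assumption. Altabaa and Yang (2024) bound the rank of the dynamics by separators that may contain hidden nodes. We derive exact sufficiency from the graph, and allow some hidden variables to remain undecoded.

**Separation with Determinism.** The D-separation of Geiger et al. (1990) is complete for independences that hold for *all* deterministic mechanisms. Mooij (2026) develops an analogue for bipartite causal models. Generic mechanisms satisfy more independences than D-separation detects, because children can determine their parents. For linear models, the connection between generic rank and vertex cuts is well known (Dion et al., 2003; Sullivant et al., 2010). Rank alone does not detect the discrete ambiguities of nonlinear maps.

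**Delay Embeddings and Filters.** We use genericity in the probabilistic sense of Sauer et al. (1991). The closest result to our decoding statement is that of Barański et al. (2020): more than $d$ generic measurements determine a $d$-dimensional state almost surely. Their measurements may depend on all coordinates, and their dynamics are noise-free. Joly (2012) and Berry and Sauer (2024) study reconstruction in deterministic networks. Stark et al. (2003) allow stochastic forcing, but their reconstruction depends on the noise sequence. Restrictions on finite-dimensional filters go back to Sawitzki (1981). We know of no earlier complete criterion for sparse nonlinear systems with unobserved noise.

**Borrowed Tools.** Our count $\delta$ and its hull are the predimension and self-sufficient closure of Hrushovski (1993). Lemma B.1 is a Lipschitz form of a counting principle for generic polynomials (Koiran, 2005). Inequality (5) uses the level sets of the extension of Lovász (1983). Balance is the usual notion for gain graphs (Zaslavsky, 1989).

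## 3 Preliminaries

**Structural Causal Models.** Let $\mathcal G$ be a countable DAG in which each node has finitely many ancestors. We write $X_B$ for the variables on a node set $B$, and $\mathrm{An}(B)$ for $B$ together with its ancestors. There are three kinds of nodes.

- An *action* has no parents and takes values in a finite set $\mathcal A$ with $|\mathcal A|\ge2$.
- A *stochastic* node is real-valued. Given its parents, it is drawn from a kernel that has a Lebesgue density.
- A *deterministic* node equals $f(x,a)\in\mathbb R$, where $x\in\mathbb R^p$ lists its real-valued parents and $a$ lists its action parents. The *mechanism* $f$ is locally Lipschitz in $x$.

Stochastic and deterministic nodes are called *real*. Each real node has a *type*, and nodes of one type share their kernel or mechanism. A *model* is a choice of all kernels and mechanisms. Unless a policy is specified, actions are independent and uniform.

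**Assumption 3.1.** Every deterministic node has a real parent. Two distinct deterministic nodes of one type never have the same real parent in the same argument position.

The second condition holds when no mechanisms are shared, and also when they are shared by shifts in time.

**Definition 3.2 (Generic property).** Given a model and $\eta>0$, replace the mechanism of each deterministic type $\kappa$ by

$$f^\theta_\kappa(x,a)=f_\kappa(x,a)+\eta e^{-p}\sum_{\alpha\in\mathbb N^p}\theta_{\kappa,a,\alpha}\prod_{j=1}^p\frac{\tanh(x_j)^{\alpha_j}}{\alpha_j!},$$

where the coefficients $\theta$ are independent and uniform on $[-1,1]$. A property holds *generically* if, for every model and every $\eta>0$, it holds for almost every $\theta$.

The perturbation is smooth, is bounded by $\eta$, and respects the graph and the sharing of mechanisms. The kernels are arbitrary and are not perturbed.

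**Extension to Time Series.** The actions are $A_0,A_1,\dots$. For $t\ge1$, the *frame* $F_t$ consists of $A_{t-1}$ and the finitely many real nodes observed at time $t$. Nodes in no frame are *hidden*. Write $F_{s:t}=F_s\cup\dots\cup F_t$. The history is $H_t=F_{1:t}$, and it contains no descendant of $A_t$. The reward for step $t$ is a bounded measurable function of a designated node $R_t\in F_{t+1}$. In independence statements, node sets stand for their variables.

**Definition 3.3 (Valid states).** A sequence $S_t\subseteq H_t$, $0\le t\le T$, is *valid* if

$$(S_{t+1},R_t)\perp\!\!\!\perp H_t\mid S_t,A_t\qquad\text{for all }t<T.\tag{1}$$

This is the information state condition (Subramanian et al., 2022). The law of $F_{t+1}$ given $(H_t,A_t)$ does not depend on the policy. Hence (1) gives the Markov property under every policy, and backward induction shows that the optimal $Q$-function depends only on $(S_t,A_t)$. Thus (1) implies both requirements of Xu et al. (2026). For a stack of frames, it is equivalent to their Markov requirement.

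**Definition 3.4 (Stationary graph).** A *template* has $m$ series, each stochastic or deterministic, and arrows $j\to i$ with lags $\ell\in\{0,\dots,L\}$, where $L\ge1$. Loops and parallel arrows are allowed, and the arrows of lag zero form an acyclic graph. Its *stationary graph* has real nodes $(i,t)$ for $t\ge1-L$.

For $t\ge1$, the node $(i,t)$ has type $i$ and a parent $(j,t-\ell)$ for each arrow into $i$. In designated series it also has the parent $A_{t-1}$. Nodes with $t\le0$ are hidden and stochastic, with their own types and with parents only among themselves. A set $\bar O$ of series is observed at all times $t\ge1$. We assume that every series has a directed path to $\bar O$, since the others can be discarded.

## 4 Generic Separation & Markovian States

Section 4.1 gives the independence criterion. Section 4.2 uses it to construct states, and Section 4.3 treats frame stacking. The proofs are in Appendices B–D.

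### 4.1 From Cuts to Conditional Independence

Let $Y$ be a finite set of nodes. A node of $Y$ is *interior* if it is deterministic and all its parents lie in $Y$. The other real nodes of $Y$ are its *entries*. Define

$$\delta(Y)=\#\{\text{real nodes of }Y\}-\#\{\text{interior nodes of }Y\}.$$

This counts unknowns minus equations. It is submodular, because the indicator that $Y$ contains a given node and all its parents is supermodular. The minimizers of $\delta$ among the supersets of a given set are therefore closed under intersection.

**Definition 4.1 (Hull and closure).** For a finite set $O$, let $\mathrm{hull}(O)$ be the smallest minimizer of $\delta$ among the finite supersets of $O$. The *closure* $\mathrm{cl}(O)$ is obtained from the hull by repeatedly adding deterministic nodes whose parents are all present.

The entries of the hull form a minimum vertex cut between the stochastic nodes and $O$, for paths that continue through deterministic nodes (Lemma B.2). The hull can be computed by one maximum flow, since minimizing $\delta$ is a closure problem in the sense of Picard (1976).

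**Definition 4.2 (Separation).** For finite sets $O\subseteq U$, let $\Gamma(U,O)$ be the undirected graph on $\mathrm{An}(U)$ with one edge for each arrow whose tail is outside $\mathrm{cl}(O)$. Finite sets $B_0,B_1$ are *separated by $O$* if no component of $\Gamma(B_0\cup B_1\cup O,O)$ meets both $B_0\setminus\mathrm{cl}(O)$ and $B_1\setminus\mathrm{cl}(O)$.

Equivalently, $B_0\setminus\mathrm{cl}(O)$ and $B_1\setminus\mathrm{cl}(O)$ are disjoint and d-separated by $\mathrm{cl}(O)\cap V$, for any finite ancestral set $V\supseteq B_0\cup B_1\cup O$. Indeed, d-separation is disconnection after deleting the non-ancestors of the three sets and the arrows out of the conditioning set (Darwiche, 2009, Theorem 4.1). Nodes of the closure outside the hull are isolated by this deletion.

**Theorem 4.3 (Graphical criterion for generic independence).** *Under Assumption 3.1, the following hold.*

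1. ***Decoding.*** *Generically, for every finite $O$, each variable in $\mathrm{cl}(O)$ is almost surely a Borel function of $X_O$.*
2. ***Soundness.*** *Generically, $B_0\perp\!\!\!\perp B_1\mid O$ whenever $B_0$ and $B_1$ are separated by $O$.*
3. ***Completeness.*** *There is a model $\mathcal M^*$ with smooth mechanisms such that, in every model near $\mathcal M^*$, the independence $B_0\perp\!\!\!\perp B_1\mid O$ fails whenever $B_0$ and $B_1$ are not separated by $O$.*

Here *near* means that the kernels are unchanged and each mechanism moves by at most $1$ in the supremum norm.

Every conditional independence therefore either holds generically or fails on an open set of mechanisms. The answer does not depend on which mechanisms are shared. Taking $B_0=B_1=\{v\}$ shows that no node outside the closure is generically decoded. If there are no deterministic nodes, then $\mathrm{cl}(O)=O$ and the criterion is d-separation.

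### 4.2 Minimal Markovian State Construction

With hidden nodes, different sets of sensors may decode the same variable. Each retained sensor must in turn be predictable from the preceding state. Algorithm 1 handles both effects by trying deletions and propagating their consequences forward.

> **Algorithm 1: State construction with hidden variables**
>
> **Prune**$(S)$. For $t=0,\dots,T-1$:
> 1. Fail if $\{R_t\}$ is not separated from $H_t$ by $S_t\cup\{A_t\}$.
> 2. Delete from $S_{t+1}$ every $v$ such that $\{v\}$ is not separated from $H_t$ by $S_t\cup\{A_t\}$.
>
> **Main.** Start with $S_t=H_t$ for all $t$. Visit each pair $(t,v)$ with $v\in H_t$ once. Run Prune on a copy of $S$ with $v$ removed from $S_t$. If it does not fail, replace $S$ by the result.

**Theorem 4.4 (Validity and minimality).** *A state sequence is generically valid if and only if $S_{t+1}\cup\{R_t\}$ is separated from $H_t$ by $S_t\cup\{A_t\}$ for every $t<T$.*

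*Algorithm 1 runs in time polynomial in $|\mathrm{An}(H_T)|$ and returns a generically valid sequence $S$. Every sequence $S'\ne S$ with $S'_t\subseteq S_t$ for all $t$ is invalid in every model near $\mathcal M^*$.*

### 4.3 When Frame Stacking Works

Definition 4.1 also makes sense for a template, with series in place of nodes and with actions ignored. Let $\bar C=\mathrm{cl}(\bar O)$, computed in the template.

**Definition 4.5 (Balanced template).** An arrow of the template is *residual* if its tail is outside $\bar C$. A *residual walk* follows residual arrows in either direction. Its *net lag* is the sum of the lags traversed forward minus the sum of those traversed backward. The template is *balanced* if every closed residual walk has net lag zero.

Equivalently, the clocks of the series can be shifted so that every residual arrow becomes instantaneous. One graph search checks this.

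**Theorem 4.6 (Frame stacking dichotomy).** *Consider a stationary graph satisfying Assumption 3.1.*

1. *If the template is balanced and $W\ge(2m+1)L$, then the stack $S_t=F_{\max(1,t-W+1):t}$ is generically valid for all horizons.*
2. *If it is unbalanced, then in every model near $\mathcal M^*$, no stack of fixed length $W\ge1$ is valid for all horizons.*
3. *If it is unbalanced, then for every $d$ there are a model, an $\eta>0$ and times $t<T$ with the following property. For almost every $\theta$, no $\mathbb R^d$-valued function $\varphi$ of the history that is $C^1$ in its real arguments satisfies*

$$F_{t+1:T}\perp\!\!\!\perp H_t\mid\varphi(H_t).\tag{2}$$

Any learned state that, together with the action, is sufficient for its own successor and for the next frame satisfies (2), by backward induction. Part 3 therefore covers smooth recurrent and attention encoders. If a graph generically admits such a state of some fixed dimension, then a plain stack of $(2m+1)L$ frames is already one.

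## 5 Examples

**Sensors versus noise.** Take $n$ hidden series, each depending on all of them at lag one, and let $k$ of them be stochastic. Observe $r\ge1$ deterministic sensors, each depending on all hidden series. The full template has $\delta=k$, and a set that omits a hidden series has no interior. So $\bar C$ is everything if $r>k$, and is $\bar O$ otherwise. Stacking generically works exactly when $r>k$, however large $n$ is.

**Sensor placement.** Let a hidden stochastic velocity depend on its previous value. Let a hidden deterministic position depend on the previous position and velocity. No number of deterministic position sensors puts the velocity in $\bar C$, so its loop makes the template unbalanced. One position sensor and one velocity sensor make it balanced.

**Dependent noise.** In the first example with $r>k\ge1$, add a hidden stochastic series without parents that feeds only stochastic series. It is not decoded. If it feeds each child at a single lag, the residual arrows form a star and stacking still works. If it feeds one child at two different lags, the template is unbalanced.

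**The window bound is nearly sharp.** Take a ring of $m-1$ hidden deterministic series with all lags equal to $L$, no action parents and independent initial nodes. Observe a deterministic sensor $y_t$ of one series. There are no residual arrows, so the template is balanced.

Put $p=(m-1)L$. Two readings lie in the same component of the graph exactly when their times agree modulo $p$. If $W<2p\le t$, the window contains at most one reading from the component of $y_{t+1}$, and the closure of a single reading is itself. Hence $y_{t+1}$ is not separated from $y_{t+1-2p}$. At least $2(m-1)L$ frames are needed.

# Appendix

## A Limitations

The results concern exact sufficiency and real-valued observations. We give no rates for approximately deterministic mechanisms, and no sample complexity bounds. The negative results show what the graph cannot guarantee. A particular model on an unbalanced template may still have finite memory, for example when a mechanism is invertible. Theorem 4.6 concerns prediction of all observed series, and prediction of rewards alone may require less. Algorithm 1 achieves minimality under inclusion, which need not mean minimum cardinality.

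## B Technical Details in Section 4.1

Given $O$, write $Y=\mathrm{hull}(O)$ and $C=\mathrm{cl}(O)$, and let $K$ be the set of entries of $Y$. We use three facts.

- **(F1)** $Y\subseteq\mathrm{An}(O)$, because intersecting with an ancestral set creates no entries. Also $|K|\le\delta(O)$, which is at most the number of real nodes in $O$.
- **(F2)** $\delta(Y\cap P)\le\delta(P)$ for every finite $P$, by submodularity and $\delta(Y\cup P)\ge\delta(Y)$.
- **(F3)** A node of $C$ that is stochastic, or has a parent outside $C$, belongs to $K$. The interior equations compute $X_O$ from $X_K$ and the actions in $Y$.

### B.1 Proof of Theorem 4.3, parts 1 and 2

An *evaluation* is a triple $(\kappa,a,x)$ consisting of a deterministic type and its arguments. Its *slots* are the $p$ real arguments and the output. It *uses* the numbers $x_1,\dots,x_p,f^\theta_\kappa(x,a)$ in these slots.

**Lemma B.1 (Counting evaluations).** *For almost every $\theta$, every $n$, and Lebesgue-almost every $u\in\mathbb R^n$, any $E$ distinct evaluations use at least $E$ distinct numbers outside $\{u_1,\dots,u_n\}$.*

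*Proof.* A violation consists of $E$ distinct evaluations whose slots are filled by coordinates of $(u,y)$, where $y\in\mathbb R^M$ and $M<E$. Its *pattern* records the types, the actions and which coordinate fills each slot. There are countably many patterns, so fix one, and fix $u$.

Let $\vartheta\in\mathbb R^N$ list the coefficients with $|\alpha|<E$ for the types and actions that occur. Fix all other coefficients. The $E$ output equations have the form

$$\Lambda(y)\vartheta=b(y),$$

with $\Lambda$ and $b$ locally Lipschitz. The function $\tanh$ is injective, and polynomials of degree less than $E$ interpolate any values at up to $E$ distinct points. So $\Lambda(y)$ has rank $E$ whenever the evaluations are distinct.

On the open set where a given $E\times E$ minor is nonzero, the equations express $E$ coordinates of $\vartheta$ as locally Lipschitz functions of $y$ and the other $N-E$ coordinates. The bad $\vartheta$ thus lie in finitely many locally Lipschitz images of open subsets of $\mathbb R^{M+N-E}$. These images are null in $\mathbb R^N$.

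The set of violating triples $(\theta,u,y)$ is locally closed in a $\sigma$-compact metrizable space. Its projection to $(\theta,u)$ is therefore Borel, and Fubini's theorem finishes the proof. ∎

**Decoding.** Fix $\theta$ as in the lemma and a finite ancestral set $V\supseteq O$. A *solution* is an assignment to $V$ that satisfies its deterministic equations. Let $x$ be a solution whose vector $u$ of stochastic values satisfies the lemma. Let $x'$ be any solution with $x'_O=x_O$. We show that $x$ and $x'$ agree on $Y$, and hence on $C\cap V$.

Suppose that $D=\{v\in Y:x_v\ne x'_v\}$ is nonempty. Let $D_{\mathbb R}$ be its real nodes, and let $I$ be the interior nodes of $Y$ with a parent in $D$. Every interior node that lies in $D$ belongs to $I$. Therefore

$$\delta(Y\setminus D)=\delta(Y)-|D_{\mathbb R}|+|I|.$$

Since $Y\setminus D\supseteq O$ and $Y$ is the smallest minimizer,

$$|I|>|D_{\mathbb R}|.\tag{3}$$

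Consider the equation of each deterministic $v\in V$ under $x$, and the equation of each $v\in I$ under $x'$. Each equation gives an evaluation, although different equations may give the same one. By Lemma B.1 and Hall's marriage theorem, we can assign distinct numbers to the distinct evaluations, so that each receives a number that it uses and that is not a coordinate of $u$. For each evaluation, fix a slot holding its number. Map each equation to the pair

$$(\text{the node in that slot},\ \text{the assigned number}).$$

This map is injective. Two equations with the same image have the same number, hence the same evaluation, type and slot. They have the same node in that slot, so by Assumption 3.1 they are equations of the same node $v$. But the two equations of a node $v\in I$ have different evaluations, because $v$ has a parent in $D$.

Each image is either $(w,x_w)$ with $w$ deterministic, or $(w,x'_w)$ with $w\in D_{\mathbb R}$. Counting gives $|I|\le|D_{\mathbb R}|$, which contradicts (3).

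The stochastic nodes of $V$ have a joint density, so the lemma applies to $u$ almost surely. Restrict $u$ to a $\sigma$-compact set of full measure on which it applies. For $v\in C\cap V$, the resulting pairs $(x_O,x_v)$ form the graph of a function. That graph is $\sigma$-compact, so the function is Borel. This proves part 1.

**Soundness.** Take $V=\mathrm{An}(B_0\cup B_1\cup O)$. In any Bayesian network, d-separation implies conditional independence, with no need for a joint density (Lauritzen et al., 1990). Separation therefore gives $B_0\perp\!\!\!\perp B_1\mid C\cap V$. By part 1, $X_{C\cap V}$ and $X_O$ generate the same $\sigma$-field up to null sets. This proves part 2. ∎

### B.2 Proof of Theorem 4.3, part 3

**Lemma B.2 (Linking paths).** *There are $|K|$ vertex-disjoint directed paths, each of which starts at a stochastic node, continues only through deterministic nodes, and ends in $K$. Each meets $C$ only at its last node. Paths of length zero are allowed.*

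*Proof.* Consider the graph on the real ancestors of $K$ that keeps only arrows into deterministic nodes. If the paths do not exist, Menger's theorem gives a set $Z$ with $|Z|<|K|$ that meets every path from a stochastic node to $K$.

Let $P$ be the set of nodes with a path to $K$ avoiding $Z$. All nodes of $P$ are deterministic. Their real parents lie in $P\cup Z$, and so does $K$. Hence all entries of $Y\cup P\cup\mathrm{pa}(P)$ lie in $Z$, which contradicts the minimality of $\delta(Y)$.

By (F3), the first node of a path in $C$ belongs to $K$. All nodes of $K$ are endpoints of these disjoint paths, so that node is the last one. ∎

**The construction.** Fix finite sets $O\subseteq U$. Put $V=\mathrm{An}(U)$, $n=|V|$ and $\Gamma=\Gamma(U,O)$, and fix linking paths. We use the set of *signs* $\Sigma=\{0,1\}$. If all actions in $V$ lie in $C$, any finite set of signs is allowed. Fix distinct $a_0,a_1\in\mathcal A$.

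Each $v\in V$ and $\sigma\in\Sigma$ receive a set of values $\lambda^\sigma(v)$, called a *label* of $v$.

- For an action, the label is $\{a_\sigma\}$ if $v\notin C$, and $\{a_0\}$ if $v\in C$.
- For a real node, it is a closed interval of length $6n$. If $v\in C$, the interval is the same for all signs. Apart from this, the intervals are at distance at least $1$ from each other and from the *junk interval* $[-1,1]$.

The *offset* of a number in an interval is its signed distance from the center. A *cell* of a type is specified by an interval for each real argument and a value for each action argument. A *rule* is a pair $(v,\sigma)$ with $v\in V$ real. It belongs to the type of $v$, and its cell is the one in which each parent $w$ of $v$ has label $\lambda^\sigma(w)$.

*Mechanisms.* On the cell of a deterministic rule $(v,\sigma)$, output the center of $\lambda^\sigma(v)$. If $v$ has a predecessor on a linking path, add the offset of that argument. On all other cells output zero.

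This is consistent. By Assumption 3.1, two distinct rules share a cell only if they have the same node $v$ and all its parents lie in $C$. In that case $v\in C$ and the prescriptions agree. The cells are closed and separated, so each mechanism extends smoothly.

*Kernels.* Give positive summable weights to the rules and to the option "junk". A stochastic node chooses among junk and the rules of its type whose cells contain its arguments, in proportion to these weights. Under junk it is uniform on $[-1,1]$. Under the rule $(v,\sigma)$ it lies in $\lambda^\sigma(v)$, with an offset drawn from a positive smooth density on $[-2n,2n]$. This density is uniform unless stated otherwise.

Countably many such constructions can be placed in one model by keeping all their label intervals apart. Deterministic rules from different constructions then have different cells, because each has a real argument.

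The following properties hold even after each mechanism is changed by at most $1$.

**(P1)** *Almost surely, each real node lies in one of the intervals, and it lies in a label of $v$ only by applying a rule $(v,\sigma)$. The intervals depend only on the actions and on the stochastic nodes' choices of rule or junk. Given these, the stochastic offsets are independent with their prescribed densities.*

This follows by induction in topological order. Offsets start at magnitude at most $2n$, are copied only along linking paths, and change by at most $1$ per step. They therefore never exceed $3n$ in magnitude.

**(P2)** *If each node of $U$ lies in one of its own labels, then so does each node of $V$. Moreover, each component of $\Gamma$ has a sign $\sigma$ such that its nodes $v$ lie in $\lambda^\sigma(v)$ and its stochastic nodes choose $(v,\sigma)$.*

Indeed, if $v$ applies $(v,\sigma)$, then each parent $w$ lies in $\lambda^\sigma(w)$. This propagates backward through $V$. When $w\notin C$, its label determines $\sigma$, so the signs agree along every edge of $\Gamma$.

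Let $G^\sigma$ be the event that all actions $v\in V$ lie in $\lambda^\sigma(v)$ and all stochastic $v\in V$ choose $(v,\sigma)$. It has positive probability, and on it every $v\in V$ lies in $\lambda^\sigma(v)$. Let $\xi$ be the vector of offsets of $K$, and put $Q=[-n,n]^K$. If $K$ is empty, $Q$ is a point of measure one.

**(P3)** *If a Borel set $N\subseteq Q$ has positive Lebesgue measure, then $\mathbb P(G^\sigma,\ \xi\in N)>0$ for every $\sigma$.*

To see this, work on $G^\sigma$. Let $z\in[-2n,2n]^K$ list the offsets at the starts of the linking paths, and fix all other stochastic offsets. Then $\xi=\Phi(z)$ for a Lipschitz map with $\|\Phi(z)-z\|_\infty\le n$. For $y\in Q$, the map $z\mapsto y+z-\Phi(z)$ sends the cube into itself. By Brouwer's theorem, $y$ is in the image of $\Phi$. Lipschitz maps preserve null sets, so $\Phi^{-1}(N)$ has positive measure. Integrating over the other offsets proves (P3).

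**Dependence.** Let $\mathcal M^*$ contain one construction for each non-separated triple $(B_0,B_1,O)$, with $U=B_0\cup B_1\cup O$. Fix such a triple and a model near $\mathcal M^*$.

For $\sigma\in\{0,1\}$, let $E_\sigma$ be the event that every $v\in B_\sigma$ lies in $\lambda^\sigma(v)$. Let $E_O$ be the event that every node of $O$ lies in its label. Some component of $\Gamma$ meets both $B_0\setminus C$ and $B_1\setminus C$, so (P2) gives

$$\mathbb P(E_0\cap E_1\cap E_O)=0.\tag{4}$$

By (F3), a single map $\psi$ satisfies $X_O=\psi(\xi)$ on both $G^0$ and $G^1$. Let $\nu$ be the image under $\psi$ of Lebesgue measure on $Q$. By (P3), for either $\sigma$,

$$\mathbb P(G^\sigma,\ X_O\in N)=0\quad\Longrightarrow\quad\nu(N)=0.$$

Put $p_\sigma(X_O)=\mathbb P(E_\sigma\mid X_O)$. Since $G^\sigma\subseteq E_\sigma\cap E_O$, the three conditions $p_0>0$, $p_1>0$ and $E_O$ each hold $\nu$-almost everywhere. By the same implication, they hold together with positive probability. If $B_0\perp\!\!\!\perp B_1\mid O$, the probability in (4) would equal $\mathbb E[p_0p_1\mathbf 1_{E_O}]>0$. This contradiction proves part 3. ∎

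## C Proof of Theorem 4.4

The first assertion is Theorem 4.3 applied to (1). Call a sequence *admissible* if it passes these separation tests. We need two properties.

First, a set is separated from $H_t$ by a given set if and only if each of its nodes is. This follows from the description by d-separation.

Second, separation from $H_t$ by $S_t\cup\{A_t\}$ is preserved when $S_t$ grows within $H_t$. Conditional independence has this property by weak union. By Theorem 4.3, almost every perturbation of $\mathcal M^*$ with $\eta\le1$ has exactly the independences given by separation, so separation has it too.

By the first property, a successful call to Prune returns an admissible sequence. Suppose that its input contains an admissible sequence $S'$. By the second property and induction on $t$, Prune does not fail and deletes no node of $S'$.

The full history is admissible, so the final sequence $S$ is admissible. Suppose that an admissible $S'\subseteq S$ omits some $v\in S_t$. When $(t,v)$ was visited, the input to Prune contained $S'$. That call would have succeeded and removed $v$, a contradiction. Thus every strictly smaller sequence fails a separation test, and is invalid near $\mathcal M^*$.

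The algorithm makes polynomially many tests. Each requires a maximum flow and graph searches. ∎

## D Technical Details in Section 4.3

Let $\bar Y=\mathrm{hull}(\bar O)$ in the template, and put $k=\delta(\bar Y)$. Let $c_0$ and $c$ be the numbers of interior series of $\bar Y$ and $\bar C$. A closure step cannot increase $\delta$. By minimality, $\delta(\bar C)=k$, and so $c=c_0+|\bar C\setminus\bar Y|$. We assign the action $A_{t-1}$ the time $t$ of its frame.

### D.1 The closure of a window

Let $P$ be a finite node set with $n_i$ nodes in series $i$, and put $P^{(r)}=\{i:n_i\ge r\}$. A deterministic series $i$ contains at most $\min\{n_j:j\in\{i\}\cup\mathrm{pa}(i)\}$ interior nodes of $P$. Hence

$$\delta(P)\ \ge\ \sum_i n_i-\sum_{i\text{ deterministic}}\ \min_{j\in\{i\}\cup\mathrm{pa}(i)}n_j\ =\ \sum_{r\ge1}\delta(P^{(r)}).\tag{5}$$

**Lemma D.1 (Series that are not decoded).** *If $O\subseteq H_T$, every real node of $\mathrm{cl}(O)$ belongs to a series in $\bar C$.*

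*Proof.* Put $n=T+L$ and $P=(\bar C\times[1-L,T])\cup H_T$. Then $\delta(P)=kn+cL$.

Apply (5) to $P\cup Y$, where $Y=\mathrm{hull}(O)$. By (F1), this set has no node after time $T$. Its $n$ level sets all contain $\bar O$, so each contributes at least $k$. For each of the $c$ interior series of $\bar C$, the minimum in (5) is $n$, while only $n-L$ of its nodes are interior. Therefore $\delta(P\cup Y)\ge kn+cL=\delta(P)$.

Submodularity now gives $\delta(Y\cap P)\le\delta(Y)$, so $Y\subseteq P$. Every deterministic series outside $\bar C$ has a parent outside $\bar C$. The closure steps therefore add no node of such a series. ∎

**Lemma D.2 (Series that are decoded).** *If $O\supseteq F_{s:t}$, then $\mathrm{cl}(O)\supseteq\bar C\times[s+cL,\,t-cL]$.*

*Proof.* We may assume that the interval is nonempty. Put $N=c_0L$. For an interval $J\subseteq[s,t]$ of $N+1$ times, let $F_J$ be the union of its frames and put $P_J=(\bar Y\times J)\cup F_J$. An interior series of $\bar Y$ contributes entries to $P_J$ only during the first $L$ times. So

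$$\delta(P_J)\le k(N+1)+N.$$

Let $Y_J$ be the smallest minimizer of $\delta$ among the sets between $F_J$ and $P_J$. By (F2), $\mathrm{hull}(O)\cap Y_J$ is also such a minimizer. Hence $Y_J\subseteq\mathrm{hull}(O)$.

Suppose that some series of $\bar Y$ has no node in $Y_J$. Then all $N+1$ level sets of $Y_J$ contain $\bar O$ and are proper subsets of $\bar Y$. Each has $\delta\ge k+1$, and (5) gives

$$\delta(Y_J)\ge(k+1)(N+1)>\delta(P_J),$$

a contradiction. So $Y_J$ meets every series of $\bar Y$.

Shifting $J$ shifts $Y_J$, because the graph is stationary at positive times. Sliding $J$ through $[s,t]$ shows that $\bar Y\times[s+N,t-N]\subseteq\mathrm{hull}(O)$. Now add the other $c-c_0$ series of $\bar C$ in their closure order. Each addition moves the left endpoint forward by at most $L$. ∎

### D.2 Proof of Theorem 4.6, part 1

For $t\le W$, the stack is the full history. Otherwise put $s=t-W+1$ and $O=F_{s:t}\cup\{A_t\}$. By Theorem 4.3, it suffices to show that $O$ separates $F_{1:s-1}$ from $F_{t+1}$.

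Put $\alpha=s+cL$ and $\beta=t-cL$. Then $\beta-\alpha+1=W-2cL\ge L$. Suppose that a path in $\Gamma(H_{t+1},O)$ joins the two sets. Take its first node with time greater than $\beta$, and the last earlier node with time less than $\alpha$. Consider the subpath that starts just after the latter node and ends at the former.

This subpath starts at a time at most $\alpha+L-1\le\beta$. All its arrows have their tails at times in $[\alpha,\beta]$, and these tails are outside $\mathrm{cl}(O)$. They are therefore not actions, and by Lemma D.2 they are not in a series of $\bar C$. The subpath thus projects to a residual walk whose net lag is at least

$$\beta+1-(\alpha+L-1)=W-2cL-L+1>2(m-c)L.$$

Residual arrows touch only the $m-c$ series that are not interior to $\bar C$. In a balanced template, deleting closed subwalks does not change the net lag. Every residual walk therefore has net lag at most $(m-c)L$, a contradiction. ∎

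### D.3 Proof of Theorem 4.6, part 2

Choose a closed residual walk with net lag $p>0$, based at a series $j\notin\bar C$. For a large $\tau$, put $w_r=(j,\tau+rp)$ for $r\ge0$. Consecutive nodes $w_r$ are joined by time-shifted copies of the walk, all at positive times. Also fix a simple directed template path from $j$ to $\bar O$, and let $\pi_r$ be its copy starting at $w_r$. The paths $\pi_r$ are pairwise disjoint.

We record two consequences for any $O\subseteq H_T$.

**(a)** Any fixed finite number of the $w_r$ lie in one component of $\Gamma(H_T,O)$ once $T$ is large, with a threshold that does not depend on $O$. Indeed, every series has a path to $\bar O$, so the connecting walks lie in $\mathrm{An}(H_T)$. By Lemma D.1, the tails of their arrows are outside $\mathrm{cl}(O)$.

**(b)** If $\pi_r$ meets $\mathrm{cl}(O)$, it first does so at a node of $K$, by Lemma D.1 and (F3). So at most $|K|$ of these paths meet $\mathrm{cl}(O)$.

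Given $W$, choose $s$ so that $Wm+1$ of the paths $\pi_r$ end before time $s$. Put $t=s+W-1$ and $O=F_{s:t}$. By (F1), $|K|\le Wm$. By (b), one path ending before $s$ avoids $\mathrm{cl}(O)$, and so does one ending after $t$. By (a), for large $T$, the sets $F_{1:s-1}$ and $F_{t+1:T}$ are not separated by $O$.

In every model near $\mathcal M^*$, these sets are therefore dependent given $O$. If the stack were valid for all horizons, the frames would form a Markov chain of order $W$ under uniform actions, and the sets would be independent given $O$. ∎

### D.4 Proof of Theorem 4.6, part 3

**The model.** Choose $t$ so that $d+1$ of the paths $\pi_r$ end by time $t$. Choose $tm+1$ further paths that end after $t$. Take $T$ so large that they all end by time $T$ and (a) applies to all the chosen paths. Put

$$U=H_T,\qquad O=H_t\cup\{A_t,\dots,A_{T-1}\}.$$

Since $|K|\le tm$, one of the later paths avoids $C$. Let $b\in F_{t+1:T}$ be its endpoint. By (a) and (b), the earlier paths give distinct entries $k_1,\dots,k_{d+1}\in K$ in the same component of $\Gamma(U,O)$ as $b$. By Lemma B.2, the starts $v_1,\dots,v_{d+1}$ of their linking paths lie in that component too.

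Use the construction of Appendix B.2 with signs $\{0,\dots,d+1\}$. This is allowed because all actions in $\mathrm{An}(U)$ lie in $O$. For $1\le j\le d+1$, give the rule $(v_j,j)$ an offset density proportional to $z\mapsto e^z$. All other offset densities are uniform. Perturb this model as in Definition 3.2.

**The predictions have dimension at least $d+1$.** Let $E^\sigma$ be the event that each node of $U$ lies in one of its own labels and $b$ lies in $\lambda^\sigma(b)$. By (P1), it is almost surely a finite disjoint union of events that specify the actions and the rules chosen in $\mathrm{An}(U)$. One of these events is $G^\sigma$. By (P2), on each of them every $v_j$ chooses $(v_j,\sigma)$.

Let $\rho_\sigma$ be the density of $N\mapsto\mathbb P(E^\sigma,\ \xi\in N)$ on the interior of $Q$. Without the perturbation, the map $\Phi$ from start offsets to $\xi$ is the identity. Then $\rho_0$ is a positive constant, and $\rho_j$ is a positive constant times $e^{\xi_{k_j}}$.

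The perturbation has $C^2$ norm $O(\eta)$, uniformly in $\theta$. So $\Phi$ is within $O(\eta)$ of the identity in $C^2$, uniformly in the chosen rules and the remaining offsets. For small $\eta$, it is a diffeomorphism onto an image that contains $Q$. Change variables and integrate over the remaining offsets. This shows that each $\rho_\sigma$ is $C^1$ and changes by $O(\eta)$ in $C^1$. For small $\eta$, the map

$$\rho=\bigl(\log(\rho_j/\rho_0)\bigr)_{j=1}^{d+1}$$

therefore has rank $d+1$ throughout the interior of $Q$.

**An encoder would force rank at most $d$.** Fix such an $\eta$, and a $\theta$ for which the decoding statement of Theorem 4.3 holds. Suppose that $\varphi$ satisfies (2).

The event $E^\sigma$ is the intersection of $E_O$ with an event about $F_{t+1:T}$, and the future actions are independent of $H_t$. Hence there are Borel functions $g_\sigma$ such that

$$\mathbb P(E^\sigma\mid X_O)=\mathbf 1_{E_O}\,g_\sigma(\varphi(H_t)).$$

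On $E_O$, all ancestors of $O$ lie in their own labels, as in (P2). So $X_O=\psi(\xi)$ there, with $\psi$ smooth. Consequently $\varphi(H_t)=h(\xi)$ on $E_O$, for a $C^1$ map $h$ into $\mathbb R^d$.

By decoding, $\xi$ is almost surely a function of $X_O$. Writing $\mu(N)=\mathbb P(E_O,\ \xi\in N)$, we obtain

$$\rho_\sigma(\xi)\,d\xi=g_\sigma(h(\xi))\,\mu(d\xi)$$

on the interior of $Q$. Taking ratios shows that $\rho$ is Lebesgue-almost everywhere a function of $h$.

Choose an open set on which the rank of $h$ is maximal, say $r\le d$. By the constant rank theorem, there are local $C^1$ coordinates in which $h$ depends only on the first $r$ coordinates. The same holds for $\rho$ almost everywhere, and hence everywhere by continuity. Thus $\rho$ has rank at most $d$ there, a contradiction. ∎
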